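# Rescaled Smoothing of the Maximum Eigenvalue Function: Spectral Norm Approximation in $\tilde O((\min\{m,n\}/\varepsilon)^{1/3})$ Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of minimizing the maximum eigenvalue of an affine map from $\mathbb R^m$ to the symmetric matrices of order $n$ by exponential smoothing and Tikhonov regularization. We assume that the solution set is nonempty and bounded, and that a bound $\kappa$ is known for the ratio of the spectral norm to the maximum eigenvalue on the range of the linear part. Accuracy $\varepsilon$, relative to the initial spread of the eigenvalues, is reached after $O(\ln n\,\ln(n\kappa/\varepsilon))$ regularized problems if the data and the regularizing norm are rescaled along the way. Two bounds follow, in exact arithmetic and up to logarithmic factors. First, $(d\min\{d,\kappa/\varepsilon\})^{1/3}$ Newton steps suffice, where $d=\min\{m,n\}$. For matrix approximation in the spectral norm with relative error $\varepsilon$ this gives $(d/\varepsilon)^{1/3}$ steps, fewer than the $\sqrt d$ of interior point methods when $\varepsilon\gg d^{-1/2}$. Second, polylogarithmically many operations with Gram matrices suffice, together with $(m\min\{m,\kappa/\varepsilon\})^{1/3}\le m^{2/3}$ products with the linear part and its adjoint. The bounds count iterations and accesses to the data, rather than total running time.

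**Key words.** Maximum eigenvalue, exponential penalty, Tikhonov regularization, Newton's method, ellipsoidal rounding.

**AMS subject classifications.** 90C22, 90C25, 49M15

## 1 Introduction

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n\ge2$, and let $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ be the eigenvalues of $X\in\mathcal S_n$. Given $A_0,\dots,A_m\in\mathcal S_n$, put $\mathcal Ay:=\sum_{i=1}^m y_iA_i$ and $A(y):=A_0+\mathcal Ay$. We are concerned with the problem

$$\nu:=\inf_{y\in\mathbb R^m}\lambda_1(A(y)).\tag{1}$$

Chen, Qi, Qi and Teo [5] proposed to replace the objective by $s\,\phi(A(y)/s)$, where

$$\phi(Z):=\ln\operatorname{tr}\exp Z,$$

to add a Tikhonov term, and to solve the smooth problems for a sequence $s\downarrow0$. They derived the Hessian needed by Newton's method, and left the design and analysis of an iterative algorithm open. The question behind their proposal is whether Newton's method on this function can compete with interior point methods. We show that, after suitable rescaling, it needs fewer steps in a wide range of accuracies.

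Interior point methods solve (1) in $\tilde O(\sqrt n)$ iterations [19]. Song and Zhang [20] recently extended the barrier of Lee and Sidford [12] to matrices, which gives $\tilde O(\sqrt m)$ iterations. Cutting plane methods use $\tilde O(m)$ products with $\mathcal A$ and its adjoint [13]. The gradient method for the smoothed function [17] uses a number of products proportional to the inverse of the accuracy and dependent on the scaling of the data.

Bounds below the square root are known for diagonal data. After the work of Christiano et al. [6], $\ell_\infty$ regression with relative error $\varepsilon$ was solved with $\tilde O(n^{1/3}\varepsilon^{-2/3})$ linear systems [8, 4], and then with $\tilde O(m^{1/3}\varepsilon^{-2/3})$ [9]. Manoj and Patel [15] treat maxima of Euclidean norms. We know of no such bound for general matrices.

Throughout the paper we make the following assumption.

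**Assumption (A).** *The matrices $A_1,\dots,A_m$ are linearly independent, and a number $\kappa\ge1$ is known with $\|\mathcal Ay\|_2\le\kappa\,\lambda_1(\mathcal Ay)$ for all $y\in\mathbb R^m$.*

By [5, Lemma 3.5] and compactness, (A) holds for some $\kappa$ exactly when the solution set of (1) is nonempty and bounded. For spectral norm problems $\kappa=1$. Given $\varepsilon\in(0,1]$, we seek $y$ with

$$\lambda_1(A(y))-\nu\le\varepsilon\,(\lambda_1(A_0)-\lambda_n(A_0)).\tag{2}$$

We work in exact arithmetic and count three kinds of operations.

- A *product* evaluates $\mathcal Ay$ or $\mathcal A^*X$.
- A *Gram operation* forms $[\operatorname{tr}(UA_iVA_j)]_{i,j=1}^m$ or $\sum_{i,j}N_{ij}A_iVA_j$, for given $U,V\in\mathcal S_n$ and $N\in\mathcal S_m$. The first is the matrix of a standard interior point iteration.
- A *Newton step* evaluates the gradient and the Hessian of a function $h\mapsto\phi(C+S^{-1/2}(\mathcal Ah)S^{-1/2})$ at one point, and minimizes one convex quadratic function over an ellipsoid in $\mathbb R^m$.

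With the Hessian formula of [5, Sect. 3.3], and with eigenvalue problems counted as cubic, a Newton step and a Gram operation each cost $O(mn^3+m^2n^2)$.

Our main result, Theorem 4.4, gives deterministic algorithms that reach (2) under (A) with $O(\ln n\,\ln(n\kappa/\varepsilon))$ Gram operations and, in addition, either

$$\tilde O\big((d\min\{d,\kappa/\varepsilon\})^{1/3}\big)\ \text{ Newton steps},\qquad d=\min\{m,n\},\tag{3}$$

or

$$\tilde O\big((m\min\{m,\kappa/\varepsilon\})^{1/3}\big)\ \text{ products}.\tag{4}$$

The bound (3) is below the square root when $\kappa/\varepsilon\ll\sqrt d$. The bound (4) is $\tilde O(m^{2/3})$ at every accuracy, with only a logarithmic dependence on $\kappa$ and $\varepsilon$. Even for diagonal data, we are not aware of an earlier method that reaches high accuracy with polylogarithmically many Gram operations and $o(m)$ products. The algorithm for (4) also does a polynomial amount of work on stored matrices, which we describe after the theorem.

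The exponents arise as follows. If a level set of (1) lies between two ellipsoids with ratio $R$, the smooth problems can be solved in about $R^{2/3}$ steps. A convex body in $\mathbb R^m$ with asymmetry $\alpha$ about its Löwner–John center admits a ratio $\sqrt{m\alpha}$; see [2]. The main work is to maintain such a rounding as the level falls, using only the smooth problems and with matrices that do not commute. We do this in Proposition 4.1, where the gradients of $\phi$ serve both as approximate dual solutions and as weights for the next ellipsoid. For diagonal data, rounding was combined with smoothing in [18, 9], and multiplicative iterations for the John ellipsoid appear in [7].

Section 2 collects inequalities for $\phi$. Section 3 gives two solvers for the regularized problem. Section 4 presents the rescaled method and proves the main theorem. Section 5 applies it to matrix approximation, and Section 6 concludes.

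**Notation:** We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\mathcal A^*X=(\langle A_i,X\rangle)_{i=1}^m$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For vectors, $\|\cdot\|$ is the Euclidean norm, $\|h\|_M^2=h^TMh$, and $\operatorname{diam}_M$ is the diameter in $\|\cdot\|_M$. The spectraplex is $\mathcal C_n=\{X\succeq0:\operatorname{tr}X=1\}$. An $\eta$-minimizer is a point whose value is within $\eta$ of the minimum. In our bounds, $\tilde O$ hides factors polynomial in $\ln(n\kappa/\varepsilon)$. Note that $m\le n^2$ under (A).

## 2 The inequalities

Recall from [5] that $\phi$ is smooth and convex, with

$$\lambda_1(Z)\le\phi(Z)\le\lambda_1(Z)+\ln n,\qquad \nabla\phi(Z)=\frac{\exp Z}{\operatorname{tr}\exp Z}\in\mathcal C_n.\tag{5}$$

We use the Golden–Thompson inequality $\operatorname{tr}e^{Z+H}\le\operatorname{tr}(e^Ze^H)$, and the fact that inversion of positive definite matrices is convex and decreasing in the order $\preceq$; see [3].

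We also use Stahl's theorem [21]: for $Z,H\in\mathcal S_n$ there is a positive measure $\sigma$ on $[\lambda_n(H),\lambda_1(H)]$ such that $\operatorname{tr}e^{Z+sH}=\int e^{su}\,d\sigma(u)$ for all real $s$. A third derivative bound of the kind in (a) below also appears in [14].

**Lemma 2.1** *Let $Z,Z',H\in\mathcal S_n$, $X=\nabla\phi(Z)$ and $X'=\nabla\phi(Z')$.*

*(a) The function $\psi(s)=\phi(Z+sH)$ satisfies $|\psi'|\le\|H\|_2$, $\ 0\le\psi''\le\|H\|_2^2$ and $|\psi'''|\le2\|H\|_2\,\psi''$.*

*(b) $\phi(Z)-\phi(Z')-\langle X',Z-Z'\rangle\ge\|X^{1/2}-X'^{1/2}\|_F^2$.*

*(c) If $0\preceq H\preceq I$, then $\phi(Z+H)\le\phi(Z)+2\langle X,H\rangle$.*

**Proof.** (a) The three derivatives are the mean, the variance and the third central moment of the probability measure proportional to $e^{su}d\sigma(u)$. This measure is supported in $[-\|H\|_2,\|H\|_2]$.

(b) The left side equals $\langle X',\ln X'-\ln X\rangle$. Let $a_i$ and $b_j$ be the eigenvalues of $X'$ and $X$, and let $c_{ij}$ be the squared inner products of corresponding orthonormal eigenvectors. The matrix $[c_{ij}]$ is doubly stochastic, so the two sides are

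$$\sum_{i,j}c_{ij}\Big(a_i\ln\frac{a_i}{b_j}-a_i+b_j\Big)\quad\text{and}\quad\sum_{i,j}c_{ij}\big(\sqrt{a_i}-\sqrt{b_j}\big)^2 .$$

They compare term by term, since $a\ln(a/b)=-2a\ln\sqrt{b/a}\ge2a-2\sqrt{ab}$.

(c) The Golden–Thompson inequality gives $\phi(Z+H)-\phi(Z)\le\ln\langle X,e^H\rangle$, and $e^H\preceq I+2H$. □

**Remark.** For diagonal matrices, a bounded change of $Z$ changes the whole Hessian of $\phi$ by a bounded factor, and this is the property used in [4]. It fails in $\mathcal S_2$. At $Z=\operatorname{Diag}[0,-g]$ the second derivative in the direction $\operatorname{Diag}[0,1]$ is at most $e^{-g}$. If the off-diagonal entries of $Z$ are set to $1$, it is of order $g^{-3}$. We therefore compare second derivatives only along the direction of motion.

The next lemma is a matrix form of the dyadic argument of Rademacher and Menshov.

**Lemma 2.2** *Let $K=2^q$ with $q\ge2$. Suppose that $X_0,\dots,X_K\in\mathcal C_n$ and $E_0\ge\dots\ge E_K\ge0$ satisfy $\|X_i^{1/2}-X_k^{1/2}\|_F^2\le E_i-E_k$ for $i\le k$. Then there is $P\in\mathcal S_n$ with $X_k\preceq P$ for all $k$ and $\operatorname{tr}P\le(q+1)(1+qE_0)$.*

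**Proof.** For each interval $J=[j2^a,(j+1)2^a]\subset[0,K]$ with $0\le a<q$, let $Y_J$ be the increment of $X_k^{1/2}$ over $J$. For fixed $a$, the numbers $\|Y_J\|_F^2$ sum to at most $E_0$. Every $X_k^{1/2}$ is the sum of $X_0^{1/2}$ and at most $q$ distinct increments. Since $(\sum_{i=1}^rY_i)^2\preceq r\sum_{i=1}^r Y_i^2$ for symmetric matrices, we may take $P=(q+1)(X_0+\sum_JY_J^2)$. □

## 3 Regularized minimization problems

In this section $\mathcal Bx=\sum_i x_iB_i$ with $B_i\in\mathcal S_n$, and we minimize

$$F(x):=\phi(C+\mathcal Bx)+\frac\mu2\|x\|^2.\tag{6}$$

We assume that $0<\mu\le1$, $0<\eta\le1/2$, $\Lambda\ge1$, and that for all $x$

$$\|\mathcal Bx\|_2\le\|x\|,\qquad\phi(C+\mathcal Bx)\ge0,\qquad\phi(C)\le\Lambda.\tag{7}$$

Then $F$ is $\mu$-strongly convex and has a 2-Lipschitz gradient. Its minimizer $x^*$ satisfies $\|x^*\|\le\varrho:=\sqrt{2\Lambda/\mu}$ and $F(0)-F(x^*)\le\Lambda$. Put $\ell:=\ln(2\Lambda/(\mu\eta))$.

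### 3.1 Newton's method

We use the following result of Carmon et al. [4, Thm. 6]. Let $F$ be strictly convex with an $L$-Lipschitz gradient, and let $\|x^*\|\le\varrho$, $F(0)-F(x^*)\le\Lambda$ and $0<r\le\varrho$. Suppose that, in any given ball of radius $r$, we can compute a point within distance $r/(12+126L\varrho r/\eta)$ of the minimizer of $F$ over that ball. Then an $\eta$-minimizer of $F$ is found with

$$O\big((\varrho/r)^{2/3}\ln(\Lambda/\eta)\ln(L\varrho^2/\eta)\big)$$

such computations and gradient evaluations. Inside a ball we use a trust region iteration, as in [10].

**Proposition 3.1** *Under (7), an $\eta$-minimizer of (6) is found in $O((\Lambda/\mu)^{1/3}\ell^3)$ Newton steps.*

**Proof.** Take $r=1/4$ and fix a ball of this radius. If $x$ and $x+p$ lie in the ball, then $\|\mathcal Bp\|_2\le1/2$. By Lemma 2.1 (a), $\chi(s)=F(x+sp)$ satisfies $|\chi'''|\le\chi''$, so $e^{-s}\chi''(0)\le\chi''(s)\le e^s\chi''(0)$ on $[0,1]$. With $Q(p)=p^T\nabla^2F(x)p$, Taylor's formula gives

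$$\tfrac14Q(p)\le F(x+p)-F(x)-\nabla F(x)^Tp\le Q(p).\tag{8}$$

Let $x^+=x+p$, where $p$ minimizes $\nabla F(x)^Tp+Q(p)$ subject to $x+p$ lying in the ball. Let $x+p^*$ minimize $F$ over the ball. Since $p^*/4$ is feasible, (8) yields

$$F(x^+)-F(x)\le\tfrac14\big(\nabla F(x)^Tp^*+\tfrac14Q(p^*)\big)\le\tfrac14\big(F(x+p^*)-F(x)\big).$$

Each step thus multiplies the error in the ball by at most $3/4$.

Start at the point of the ball nearest to the origin. The error there is at most $1/2$, because the first term of $F$ is 1-Lipschitz. By strong convexity, $O(\ell)$ steps give the distance required above. The quoted result with $L=2$ completes the proof. □

### 3.2 A subspace method

Under a stronger hypothesis no Hessian is needed. We minimize over the span of the earlier gradients, in the manner of the conjugate gradient methods in [16]. For diagonal data, Karmarkar, O'Carroll and Sidford [11] obtained the corresponding exponent for products with a different algorithm. Their analysis also amortizes over the movement of the dual iterates.

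**Proposition 3.2** *Assume (7) and $\sum_iB_i^2\preceq I$. Then an $\eta$-minimizer of (6) is found with $O((\Lambda/\mu)^{1/3}\ell^2)$ products with $\mathcal B$ and $\mathcal B^*$, and no other access to the $B_i$.*

**Proof.** Put $\zeta=\eta/(8\varrho)$ and $V_0=\{0\}$. Let $x_k$ minimize $F$ over the subspace $V_k$. The method computes $\hat x_k\in V_k$ with $\|\hat x_k-x_k\|\le\zeta/2$ and sets

$$V_{k+1}=V_k+\mathbb R\,\nabla F(\hat x_k).$$

Let $v_k\in V_{k+1}$ be a unit vector orthogonal to $V_k$, with $v_k=0$ if the two spaces coincide. The method stores $H_k=\mathcal Bv_k$. The restriction of $F$ to $V_k$ is determined by $C,H_0,\dots,H_{k-1}$, so each step needs only two products. Since $\sum_i(\mathcal Bu_i)^2$ is the same for all orthonormal bases $(u_i)$, we have

$$\sum_kH_k^2\preceq I.\tag{9}$$

Write $g_k=\nabla F(x_k)$, $\gamma_k=g_k^Tv_k$, $X_k=\nabla\phi(C+\mathcal Bx_k)$ and $E_k=F(x_k)-F(x^*)\le\Lambda$. The vector $g_k$ is orthogonal to $V_k$ and lies within $\zeta$ of $V_{k+1}$. Hence

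$$\|g_k-\gamma_kv_k\|\le\zeta.\tag{10}$$

For $i\le k$ we have $g_k^T(x_i-x_k)=0$, so Lemma 2.1 (b) gives

$$E_i-E_k\ge\|X_i^{1/2}-X_k^{1/2}\|_F^2+\frac\mu2\|x_i-x_k\|^2.\tag{11}$$

Let $K=2^q$ be the least power of two with $K\ge8$ and $K^3\ge128(q+1)^2\Lambda/\mu$. Fix an index $a$; the sums below run over $a\le k<a+K$. By (11) and Lemma 2.2, the matrices $X_a,\dots,X_{a+K}$ are dominated by one matrix $P$ with $\operatorname{tr}P\le(q+1)^2\Lambda$.

Since $g_{k+1}^Tv_k=0$,

$$\gamma_k=\langle X_k-X_{k+1},H_k\rangle+\mu(x_k-x_{k+1})^Tv_k .$$

The matrix $X_k-X_{k+1}$ is the symmetric part of $(X_k^{1/2}-X_{k+1}^{1/2})(X_k^{1/2}+X_{k+1}^{1/2})$, and $\|X_j^{1/2}H_k\|_F^2\le\langle P,H_k^2\rangle$ for $j=k,k+1$. Therefore

$$|\gamma_k|\le2\|X_k^{1/2}-X_{k+1}^{1/2}\|_F\langle P,H_k^2\rangle^{1/2}+\mu\|x_k-x_{k+1}\|.$$

The Cauchy–Schwarz inequality, (9) and (11) now give

$$\sum|\gamma_k|\le\sqrt{E_a}\,\big(2(q+1)\sqrt\Lambda+\sqrt{2\mu K}\big).\tag{12}$$

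Next put $b_k=|v_k^T(x_a-x^*)|$. Strong convexity gives $\|x_a-x^*\|\le\sqrt{2E_a/\mu}\le\varrho$, so $\sum b_k\le\sqrt{2KE_a/\mu}$. By convexity and (10),

$$E_{a+K}\le E_k\le g_k^T(x_k-x^*)=g_k^T(x_a-x^*)\le|\gamma_k|b_k+\eta/8 .$$

By Cauchy–Schwarz again, the least of the numbers $|\gamma_k|b_k$ is at most $K^{-2}\sum|\gamma_k|\sum b_k$. With (12) we obtain

$$E_{a+K}\le E_a\Big(\frac{2\sqrt2\,(q+1)\sqrt{\Lambda/\mu}}{K^{3/2}}+\frac2K\Big)+\frac\eta8\le\frac{E_a}2+\frac\eta8 .$$

Thus $E_k\le\eta/2$ for $k=K\lceil\log_2(4\Lambda/\eta)\rceil$. Finally, $F(\hat x_k)-F(x_k)\le\|\hat x_k-x_k\|^2\le\eta/2$. □

## 4 A rescaled regularization method

If $A_0$ is a multiple of $I$, then $y=0$ solves (1). Otherwise we shift and scale the problem so that $\lambda_n(A_0)=0$ and $\lambda_1(A_0)=1$. Then $0\le\nu\le1$, and (2) asks for absolute error $\varepsilon$. Put

$$S_t(y):=tI-A(y),\qquad\mathcal L(t):=\{y:S_t(y)\succeq0\}.$$

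For $t\le2$ and $y\in\mathcal L(t)$ we have $\mathcal Ay\preceq2I$. Assumption (A) therefore gives

$$\|\mathcal A(y-y')\|_2\le4\kappa,\qquad\forall\,y,y'\in\mathcal L(t),\ t\le2.\tag{13}$$

### 4.1 Admissible norms

Given $S\succ0$, put $B_i=S^{-1/2}A_iS^{-1/2}$ and define

$$\Gamma(X):=[\operatorname{tr}(XB_iB_j)]_{i,j=1}^m,\qquad\Gamma^*(N):=\sum_{i,j}N_{ij}B_iB_j .$$

Each evaluation is one Gram operation. These maps are adjoint. They preserve positive semidefiniteness, because $h^T\Gamma(X)h=\langle X,(\mathcal Bh)^2\rangle$ and $\Gamma^*(hh^T)=(\mathcal Bh)^2$.

The method has two versions. A positive definite $M\in\mathcal S_m$ is called *admissible* for $S$ if

$$\begin{aligned}&\text{version I }(d:=m):&&\textstyle\sum_{i,j}(M^{-1})_{ij}A_iS^{-1}A_j\preceq S,\\&\text{version II }(d:=n):&&\operatorname{tr}\big(S^{-1}(\mathcal Ah)S^{-1}(\mathcal Ah)\big)\le\|h\|_M^2\quad\forall\,h .\end{aligned}$$

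Equivalently, $\Gamma^*(M^{-1})\preceq I$ in version I, and $\Gamma(I)\preceq M$ in version II. The first condition is a matrix form of the leverage score bounds in [7, 9]; matrix weights also underlie the barrier in [20]. The second says that $M$ dominates the Hessian of the logarithmic barrier. Both imply

$$\|\mathcal Bh\|_2\le\|h\|_M .\tag{14}$$

In version I this follows from $hh^T\preceq\|h\|_M^2M^{-1}$. The left sides of both definitions are monotone in each occurrence of $S^{-1}$. Hence

$$M\text{ admissible for }S\ \text{ and }\ S'\succeq S/2\quad\Longrightarrow\quad4M\text{ admissible for }S'.\tag{15}$$

The following parameters stay fixed throughout:

$$\delta=\tfrac1{512},\qquad T=\lceil\delta^{-1}\ln n\rceil,\qquad\beta=1+\ln n,\qquad\Lambda=T+\beta,$$

$$R=\min\big\{5120\,d,\ 500\sqrt{d\kappa/\varepsilon}\big\},\qquad\mu=\frac1{2\Lambda R^2},\qquad\eta=\frac1{4R^2}.$$

They satisfy $\eta\le\delta$ and $24\beta\le T$. A *regularized problem* asks for an $\eta$-minimizer of

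$$F_C(h):=\phi(C+\mathcal Bh)+\frac\mu2\|h\|_M^2,\tag{16}$$

where $M$ is admissible for $S$ and $0\preceq C\preceq TI$.

By (A) and the law of inertia, $\phi(C+\mathcal Bh)\ge\lambda_1(\mathcal Bh)\ge0$. Also $\phi(C)\le\Lambda-1$. In the variable $x=M^{1/2}h$, problem (16) therefore satisfies (7). In version I it satisfies the extra hypothesis of Proposition 3.2 as well, since the sum of squares of the transformed matrices is $\Gamma^*(M^{-1})$.

Let $h$ be an $\eta$-minimizer of (16), and let $X=\nabla\phi(C+\mathcal Bh)$. From $\frac\mu2\|h\|_M^2\le F_C(h)\le\Lambda$ we get $\mu\|h\|_M\le1/R$. As the gradient is 2-Lipschitz in the variable $x$, we also have $\|\mathcal B^*X+\mu Mh\|_{M^{-1}}\le\sqrt{4\eta}=1/R$. Consequently

$$|\langle X,\mathcal Bp\rangle|\le2\|p\|_M/R,\qquad\forall\,p\in\mathbb R^m.\tag{17}$$

### 4.2 Recentering

The next result is the key step. It reduces the diameter of a level set by a fixed factor, at a cost that does not depend on how large the diameter is.

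**Proposition 4.1** *Let $t\le2$, let $S=S_t(y)\succeq(\varepsilon/24)I$, and let $M$ be admissible for $S$. With $T$ regularized problems and $O(T)$ Gram operations one can compute $y^+$ and $M^+$ such that:*

*(a) $S_t(y^+)\succeq S/2$, and $M^+$ is admissible for $S_t(y^+)$;*

*(b) if $D\ge R$ and $\operatorname{diam}_M\mathcal L(t)\le2D$, then $\operatorname{diam}_{M^+}\mathcal L(t)\le D/2$.*

**Proof.** Set $C_0=0$. For $j=0,\dots,T-1$, compute an $\eta$-minimizer $h_j$ of $F_{C_j}$ and put

$$X_j=\nabla\phi(C_j+\mathcal Bh_j),\qquad G_j=\delta M+d\,\Gamma(X_j),$$

$$L_j=\begin{cases}\Gamma^*(G_j^{-1})&\text{in version I},\\(\delta I+nX_j)^{-1}&\text{in version II},\end{cases}\qquad C_{j+1}=C_j+\delta L_j .$$

In both versions

$$0\preceq\delta L_j\preceq I,\qquad\langle X_j,L_j\rangle\le1.\tag{18}$$

In version II this is read off from the eigenvalues of $X_j$. In version I, the first bound follows from $\delta G_j^{-1}\preceq M^{-1}$ and admissibility. The second follows from $\langle X_j,L_j\rangle=\langle\Gamma(X_j),G_j^{-1}\rangle\le\langle G_j/m,G_j^{-1}\rangle=1$. In particular $0\preceq C_j\preceq TI$, as (16) requires.

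Let $\bar L$ and $\bar G$ be the averages of the $L_j$ and the $G_j$. The output is

$$y^+=y+u,\quad\text{where } u=\frac{h_{T-1}}{8\delta T},\qquad\text{and}\qquad M^+=16\,\bar G .$$

(a) We use the potential argument of matrix multiplicative weights [1], with a minimization over $h$ between the updates. By (18) and Lemma 2.1 (c),

$$\min F_{C_{j+1}}\le F_{C_{j+1}}(h_j)\le F_{C_j}(h_j)+2\delta\le\min F_{C_j}+3\delta .$$

Since $\min F_{C_0}\le\ln n\le\delta T$, it follows that $F_{C_T}(h_{T-1})\le4\delta T$. By (5), $\delta T\bar L+\mathcal Bh_{T-1}\preceq4\delta TI$. Dividing by $8\delta T$ gives

$$\hat S:=I-\mathcal Bu\succeq\tfrac12I+\tfrac18\bar L .\tag{19}$$

As $S_t(y^+)=S^{1/2}\hat SS^{1/2}$, the first claim follows.

Admissibility is unchanged by a simultaneous congruence of $S$ and the $A_i$, so we check it for $\hat S$ and the $B_i$. In version I, (19) and the convexity of inversion give

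$$\sum_{i,j}\big((M^+)^{-1}\big)_{ij}B_i\hat S^{-1}B_j\preceq\tfrac18\Gamma^*(\bar G^{-1})\preceq\tfrac18\bar L\preceq\hat S .$$

In version II they give $\hat S^{-1}\preceq2I$ and $\hat S^{-1}\preceq8\bar L^{-1}\preceq\frac8T\sum_jL_j^{-1}$. Moreover $\Gamma(L_j^{-1})=\delta\Gamma(I)+n\Gamma(X_j)\preceq G_j$. Hence

$$\operatorname{tr}\big(\hat S^{-1}(\mathcal Bh)\hat S^{-1}(\mathcal Bh)\big)\le\frac{16}T\sum_jh^T\Gamma(L_j^{-1})h\le\|h\|_{M^+}^2 .$$

(b) Put $\alpha=\min\{2D,96\kappa/\varepsilon\}\ge1$, and let $y+p\in\mathcal L(t)$. Then $\mathcal Bp\preceq I$ and $\|p\|_M\le2D$. From (13), (14) and $S\succeq(\varepsilon/24)I$ we get $\mathcal Bp\succeq-\alpha I$. Since $s^2\le\alpha-(\alpha-1)s$ on $[-\alpha,1]$, inequality (17) yields

$$p^T\Gamma(X_j)p=\langle X_j,(\mathcal Bp)^2\rangle\le\alpha+\alpha\,|\langle X_j,\mathcal Bp\rangle|\le\alpha\Big(1+\frac{4D}R\Big)\le\frac{5\alpha D}R .\tag{20}$$

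For the difference of two such vectors, the bound is multiplied by at most four. Therefore

$$\big(\operatorname{diam}_{M^+}\mathcal L(t)\big)^2\le16\Big(4\delta D^2+\frac{20\,d\alpha D}R\Big)=\frac{D^2}8+\frac{320\,d\alpha D}R .$$

It remains to check that $2560\,d\alpha\le RD$. If $R=5120d$, this follows from $\alpha\le2D$. Otherwise $RD\ge R^2=250000\,d\kappa/\varepsilon\ge2560\,d\alpha$. □

**Remark.** The estimate (20) is linear in $\alpha$, whereas the trivial bound is $\alpha^2$. The gain comes from the near dual feasibility (17) of the weights. It accounts for the exponent $1/3$ of $1/\varepsilon$ in (3) and (4), in place of $2/3$.

### 4.3 Lowering the level

**Lemma 4.2** *Let $t\le2$, $\Delta>0$ and $S=S_t(y)\succeq(\Delta/48)I$. Let $M$ be admissible for $S$, with $\operatorname{diam}_M\mathcal L(t)\le R$. Put $C=(\beta\Delta/2)S^{-1}$, so that $0\preceq C\preceq TI$, and let $h$ be an $\eta$-minimizer of $F_C$.*

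*(a) If $F_C(h)>3\beta$, then $\nu>t-\Delta/2$.*

*(b) If $F_C(h)\le3\beta$, then $y'=y+h/(6\beta)$ and $t'=t-\Delta/24$ satisfy $S_{t'}(y')\succeq S/2+(\Delta/24)I$.*

**Proof.** (a) Suppose that $\nu\le t-\Delta/2$, and let $y+p$ solve (1). Then $\|p\|_M\le R$ and $\mathcal Ap+(\Delta/2)I\preceq S$. The latter says that $C+\mathcal B(\beta p)\preceq\beta I$. Hence

$$F_C(h)\le F_C(\beta p)+\eta\le\beta+\ln n+\frac{\beta^2}{4\Lambda}+1\le3\beta .$$

(b) By (5), $C+\mathcal Bh\preceq3\beta I$. Multiplying on both sides by $S^{1/2}$ and dividing by $6\beta$ gives $\mathcal Ah/(6\beta)\preceq S/2-(\Delta/12)I$. The claim follows. □

### 4.4 The algorithm

To *recenter* means to replace $(y,M)$ by the output of Proposition 4.1.

**Algorithm 4.3** *(A rescaled regularization method)*

*(S.1) Set $y:=0$, $t:=2$, $\Delta:=2$ and $M:=m\,\Gamma(I)$, where $\Gamma$ is formed with $S=S_2(0)$.*

*(S.2) Repeat $\lceil\log_2(4\kappa\sqrt{mn})\rceil$ times: set $y:=y/2$ and $M:=4M$, then recenter.*

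*(S.3) If $\Delta\le\varepsilon$, return $y$. Otherwise solve the regularized problem of Lemma 4.2.*

*(S.4) In case (a), set $\Delta:=\Delta/2$. In case (b), set $(y,t,M):=(y',t',4M)$, recenter, and set $\Delta:=23\Delta/24$. Go to (S.3).*

**Theorem 4.4** *Suppose that (A) holds and $\varepsilon\in(0,1]$. In either version, Algorithm 4.3 returns a point satisfying (2) after $O(\ln n\,\ln(n\kappa/\varepsilon))$ regularized problems and Gram operations. Moreover:*

*(a) in the version with $d=\min\{m,n\}$, all the regularized problems together are solved in $\tilde O\big((d\min\{d,\kappa/\varepsilon\})^{1/3}\big)$ Newton steps;*

*(b) in version I they can instead be solved with $\tilde O\big((m\min\{m,\kappa/\varepsilon\})^{1/3}\big)$ products and no other access to $A_1,\dots,A_m$.*

**Proof.** We show that at every visit to (S.3),

$$M\text{ is admissible for }S_t(y),\quad S_t(y)\succeq\frac\Delta{48}I,\quad\operatorname{diam}_M\mathcal L(t)\le R,\quad t-\Delta\le\nu.\tag{21}$$

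The initial $M$ is positive definite by linear independence. It is admissible in version II because $m\ge1$. It is admissible in version I because $\operatorname{tr}\Gamma^*(M^{-1})=\langle M^{-1},\Gamma(I)\rangle=1$. Since $S_2(0)\succeq I$, inequality (13) gives $\operatorname{diam}_M\mathcal L(2)\le4\kappa\sqrt{mn}$.

In (S.2) we have $S_2(y/2)\succeq\frac12S_2(y)+\frac12I$. By (15), $4M$ is admissible at $y/2$, so Proposition 4.1 applies. After recentering, $S_2(y)\succeq I/4$. Replacing $M$ by $4M$ doubles the diameter, so a whole pass turns a diameter $D_0$ into one of at most $\frac12\max\{D_0,R\}$. Thus (21) holds at the first visit to (S.3).

Assume (21). In case (a) of Lemma 4.2, only $\Delta$ changes, and (21) persists. In case (b), $4M$ is admissible for $S_{t'}(y')$ by (15). Also $S_{t'}(y')\succeq(\Delta/24)I$ with $\Delta>\varepsilon$, and $\operatorname{diam}_{4M}\mathcal L(t')\le2R$. Proposition 4.1 with $D=R$ restores the first three conditions of (21), and $t-\Delta$ is unchanged.

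At termination, $\lambda_1(A(y))\le t\le\nu+\varepsilon$. There are $O(\ln(n\kappa/\varepsilon))$ passes in all. Each uses at most $T+1$ regularized problems and $O(T)$ Gram operations. Finally,

$$\Lambda/\mu=2\Lambda^2R^2=O\big(d\min\{d,\kappa/\varepsilon\}\ln^2n\big),$$

so (a) and (b) follow from Propositions 3.1 and 3.2. □

**Remark.** In (b), each point $\hat x_k$ of the subspace method can be computed by $\tilde O(R)$ accelerated gradient iterations on the stored matrices. This adds $\tilde O(R^{5/3})$ iterations in all, each of cost $\tilde O(n^3+R^{2/3}n^2)$. For fixed $\kappa/\varepsilon$ and dense data, all the regularized problems together then cost $\tilde O(m^{5/6}n^3+m^{4/3}n^2)$, which is of lower order than the cost $O(mn^3+m^2n^2)$ of one Gram operation. At high accuracy the added work is larger, and we claim no improvement in running time.

## 5 An application to matrix approximation

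Let $N_0,\dots,N_m$ be real $n_1\times n_2$ matrices, with $N_1,\dots,N_m$ linearly independent. Put $N(y)=N_0+\sum_iy_iN_i$ and $n=n_1+n_2$, and consider

$$\nu=\min_{y\in\mathbb R^m}\|N(y)\|_2 .$$

No assumption is needed on the conditioning of the data or the size of a solution. Operations are counted for the symmetric matrices

$$A_i=\begin{pmatrix}0&N_i\\N_i^T&0\end{pmatrix},\qquad i=0,\dots,m .$$

**Theorem 5.1** *For $\varepsilon\in(0,1]$, a point with $\|N(y)\|_2\le(1+\varepsilon)\nu$ is found with $O(\ln^2n\,\ln(n/\varepsilon))$ Gram operations and either $\tilde O((\min\{m,n\}/\varepsilon)^{1/3})$ Newton steps or $\tilde O((m/\varepsilon)^{1/3})$ products.*

**Proof.** The spectra of $\mathcal Ay$ and $A(y)$ are symmetric about zero. Hence (A) holds with $\kappa=1$, and $\lambda_1(A(y))=-\lambda_n(A(y))=\|N(y)\|_2$.

Let $y^0$ minimize $\|N(y)\|_F$. Its normal equations need one Gram operation and one product, and $\|N(y^0)\|_2\le\sqrt n\,\nu$. Obtain $y^{j+1}$ by applying Theorem 4.4 to $y\mapsto A(y^j+y)$ with accuracy $\varepsilon/8$ and adding the result to $y^j$. Then

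$$\|N(y^{j+1})\|_2\le\nu+\frac\varepsilon4\|N(y^j)\|_2 .$$

For $j=\lceil\log_2n\rceil$ this gives $\|N(y^j)\|_2\le\nu/(1-\varepsilon/4)+(\varepsilon/4)^j\sqrt n\,\nu\le(1+\varepsilon)\nu$. □

The bound in terms of $n$ matters when there are many variables. An example is the choice of edge weights for fastest distributed averaging on a graph with $k$ vertices [22]. This is a spectral norm problem with up to $k(k-1)/2$ variables, and Theorem 5.1 approximates its optimal convergence factor within $1+\varepsilon$ in $\tilde O((k/\varepsilon)^{1/3})$ Newton steps.

Theorem 5.1 also covers instances of (1) for which $\kappa$ is large or does not exist. Suppose that $A_1,\dots,A_m$ are linearly independent and that some solution $y^*$ of (1) satisfies $A(y^*)\succeq cI$ for a known $c$. Then

$$\|A(y)-cI\|_2\ge\lambda_1(A(y))-c\ge\nu-c,$$

with equality at $y^*$. Applying the theorem to $A(y)-cI$ gives $\lambda_1(A(y))-\nu\le\varepsilon(\nu-c)$ at the same cost.

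## 6 Conclusions and future research

We have turned the regularization scheme of [5] into an algorithm with a global complexity bound under Assumption (A). The added ingredient is a rescaling of the data and of the Tikhonov term, computed from the gradients of the smoothing function. For spectral norm approximation at fixed relative accuracy, the number of Newton steps is of the order of the cube root of $\min\{m,n\}$, up to logarithms. At any accuracy, polylogarithmically many Gram operations and $\tilde O(m^{2/3})$ products suffice.

We have proved no lower bounds, made no attempt to optimize the constants, and not analyzed rounding errors. The main remaining question is whether $m^{2/3}$ in Theorem 4.4 (b) can be reduced to $\sqrt m$ while the number of Gram operations stays polylogarithmic.
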